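# The Adversarial VC Dimension of ReLU Networks: Tight Norm-Free Bounds for Contrastive and Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training, supervised or contrastive, is the standard way to make a deep network robust. Its usual generalization bounds constrain the norms of the weights, and Zou and Liu (2023) ask what happens when these constraints are dropped. We answer this question for ReLU networks under $\ell_p$ attacks, with $p$ rational or infinite. For $N$ parameters, depth $d$, input dimension $m$ and width $h\ge m$, the adversarial VC dimension is $\Theta(Ndm\log(2h/m))$, unless the network is exponentially large in $m$. Up to logarithms, the adversary therefore multiplies the capacity of the network by the input dimension. This gives a downstream guarantee for adversarial contrastive learning that involves no norm or Lipschitz constant. For two-layer networks without biases and inverse-polynomial target error, we also show that no regularizer or optimizer removes the extra factor. Every algorithm that outputs a network of the given architecture pays it, although ensembles do not.

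**Keywords:** adversarial robustness, contrastive learning, VC dimension, ReLU networks, proper learning.

## 1. Introduction

Small input perturbations can change the predictions of a deep network (Szegedy et al., 2014). The usual defense is adversarial training, which minimizes the worst loss over a ball around each input (Madry et al., 2018). It overfits much more than standard training (Schmidt et al., 2018). Its need for data has motivated adversarial contrastive learning (ACL), which trains a robust encoder on unlabeled similar and dissimilar points (Kim et al., 2020).

Zou and Liu (2023) bound the downstream adversarial risk of such an encoder by its upstream risk and a Rademacher complexity. Like the supervised bounds, theirs grows with the product of the layer norms. They end their analysis by asking what happens without norm constraints, and explain why their covering argument then fails.

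Without an adversary the answer is classical. A ReLU network with $N$ parameters and depth $d$ has VC dimension $O(Nd\log N)$, and this is nearly tight (Bartlett et al., 2019). With an adversary, uniform convergence is governed by the *adversarial VC dimension*. It equals the standard dimension for halfspaces and can be arbitrarily larger for artificial classes (Cullina et al., 2018). To our knowledge, its order for ReLU networks was unknown, even with one hidden layer.

We determine it up to constant factors, for both the classification and the contrastive loss. Roughly, an attacked network of depth $d$ on $\mathbb R^m$ has the capacity of an unattacked one with the same number of parameters and depth $md$. We deduce a norm-free guarantee for ACL. For two-layer networks we then show that the factor $m$ is a cost of learning itself: it is paid by every proper learner.

We review earlier work in §2 and fix notation in §3. The dimension bounds are in §4 and their consequences for learning are in §5. All proofs are in Appendix A.

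## 2. Related Work

**Adversarial Generalization.** Yin et al. (2019), Awasthi et al. (2020) and Xiao et al. (2024) give norm-based bounds. VC-type bounds are known for finite perturbation sets (Attias et al., 2019), and Qi and Wilder (2019) study sign activations. Montasser et al. (2019) construct an abstract class that can be learned robustly only by improper rules. Bhattacharjee et al. (2021) separate robust from standard learning for linear classifiers with a margin. Recently, Montasser (2026) and Hanneke and Shaeiri (2026) showed that bagging learns robustly with a sample size linear in the *standard* VC dimension. Their guarantees concern an ensemble, whereas ours concern a single network.

**VC Dimension of Neural Networks.** Upper bounds count sign patterns of polynomials (Goldberg and Jerrum, 1995; Karpinski and Macintyre, 1997). Bartlett et al. (1998, 2019) count layer by layer and prove lower bounds by extracting bits from the weights. We use both ideas, together with the tent maps of Telgarsky (2016) and the view of a perturbation as a nondeterministic witness (Katz et al., 2017). Three things are new here: (1) a localization argument that makes the layerwise count work under attack; (2) a construction in which the adversary extracts $m$ times more bits per weight; (3) a small set of examples that forces every two-layer learner into this construction.

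**Contrastive Learning.** The latent class model is due to Saunshi et al. (2019), and Zou and Liu (2023) extend it to ACL. Alon et al. (2024) prove VC bounds for contrastive learning without an adversary.

## 3. Problem Setup

### 3.1 Networks and Attacks

Let $\sigma(t)=\max\{t,0\}$. Let $\mathcal F$ be the class of all networks
$$f(x)=W_d\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_d$$
from $\mathbb R^m$ to $\mathbb R^n$ with $d-1\ge1$ hidden layers of width $h$. The $N$ parameters are arbitrary real numbers. We assume $n\le m\le h$, so that $N=\Theta(hm+(d-2)h^2)$.

The adversary may replace $x$ by any point of $\mathcal U(x)=\{x':\|x'-x\|_p\le\epsilon\}$, where $\epsilon>0$ and $p\in[1,\infty]$. Logarithms are to base 2.

### 3.2 Adversarial Risk and Dimension

**Definition 1 (Adversarial Margin and Risk).** For a contrastive example $z=(x,x^+,x_1^-,\dots,x_k^-)$, let
$$\operatorname{mar}_f(z)=\min_{x'\in\mathcal U(x)}\ \min_{j\le k}\ f(x')^T\big(f(x^+)-f(x_j^-)\big).$$
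For a labeled example $z=(x,y)$ with $y=\pm1$, take $n=k=1$ and $\operatorname{mar}_f(z)=\min_{x'\in\mathcal U(x)}yf(x')$. We call $f$ *robustly correct* on $z$ if $\operatorname{mar}_f(z)>0$. The adversarial risk is $\widetilde L(f)=\mathbb P[\operatorname{mar}_f(z)\le0]$.

Adversarial empirical risk minimization (AERM) returns any minimizer $\widehat f$ of the empirical counterpart $\widehat L$ on $M$ i.i.d. examples.

**Definition 2 (Adversarial VC Dimension).** $\operatorname{AVC}(\mathcal F)$ is the largest $M$ for which there are examples $z_1,\dots,z_M$ such that $(\mathbf 1[\operatorname{mar}_f(z_i)\le0])_{i\le M}$ takes all $2^M$ values as $f$ ranges over $\mathcal F$. Allowing arbitrary thresholds $t_i$ in place of $0$ defines the adversarial pseudo-dimension $\operatorname{APdim}(\mathcal F)\ge\operatorname{AVC}(\mathcal F)$.

### 3.3 Downstream Tasks

In the latent class model with $k=1$, classes $c^+,c^-$ are drawn independently from a distribution $\rho$. Then $x,x^+\sim\mathcal D_{c^+}$ and $x^-\sim\mathcal D_{c^-}$ are drawn independently. Let $\tau=\mathbb P[c^+=c^-]<1$.

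**Definition 3 (Average Adversarial Supervised Risk).** The task $\{c^+,c^-\}$ draws a uniform sign $y$ and then $x\sim\mathcal D_{c^y}$. We set
$$\widetilde L_{sup}(f)=\mathbb E\Big[\inf_{w\in\mathbb R^n}\mathbb P_{x,y}\big[\exists x'\in\mathcal U(x):y\,w^Tf(x')\le0\big]\ \Big|\ c^+\ne c^-\Big].$$

## 4. Theoretical Analysis of the Adversarial VC Dimension

The results of this section hold for both kinds of examples in Definition 1.

### 4.1 Upper Bound

**Theorem 4 (proved in Appendix A.1).** If $p$ is rational or infinite, there is a constant $C_p$ such that
$$\operatorname{APdim}(\mathcal F)\le V:=C_p\,N\Big(dm\log\frac{2h}{m}+d\log d+\log k\Big).$$

**Remark 5.** The classical proof fixes the activation pattern of each example, but under attack an example has a whole ball of patterns. Treating the $M$ perturbations as extra variables gives $N+Mm$ variables and a vacuous bound. Enumerating all activation patterns gives order $Ndh$, which is too large by about $h/m$. We show that each loss pattern is pinned down by at most $N$ perturbed inputs, so that only $N+Nm$ variables matter.

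### 4.2 Lower Bound

**Theorem 6 (proved in Appendix A.2).** There is an absolute constant $c>0$ such that, if $hd\le2^{cm}$, then for every $p\in[1,\infty]$ and $\epsilon>0$,
$$\operatorname{AVC}(\mathcal F)\ge c\,Ndm\log\frac{2h}{m}.$$
This also holds for networks without biases. If $\epsilon<1/2$, all points can be taken in $\{0,1\}^m$.

**Corollary 7.** If $p$ is rational or infinite and $hdk\le2^{cm}$, then $\operatorname{AVC}(\mathcal F)$ and $\operatorname{APdim}(\mathcal F)$ are both $\Theta_p\big(Ndm\log(2h/m)\big)$.

**Remark 8.** One hidden layer of width $m$ already has adversarial VC dimension $\Theta(m^3)$, against $O(m^2\log m)$ without an adversary. In the proof, the adversary guesses the digits of a weight and the network checks them in parallel. As in the classical lower bound, high precision is necessary, because weights of $b$ bits give dimension at most $bN$.

## 5. Generalization Bounds and Sample Complexity

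### 5.1 Multi-layer Networks

**Theorem 9 (proved in Appendix A.3).** Let $p$ and $V$ be as in Theorem 4, and let $AG_M=C\sqrt{(V+\log(1/\delta))/M}$ for a suitable absolute constant $C$.

1. For every distribution, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy $|\widetilde L(f)-\widehat L(f)|\le AG_M$.
2. In the latent class model, on the same event, every $f\in\mathcal F$ satisfies
$$\widetilde L_{sup}(\widehat f)\le\frac{\widetilde L(f)-\tau/2+2AG_M}{1-\tau}.$$
3. For each $\alpha\in(0,1/4)$ there is a distribution on examples with $\min_f\widetilde L(f)=0$ and the following property. If $M\le(\operatorname{AVC}(\mathcal F)-1)/(16\alpha)$, then with probability at least $1/2$ some AERM solution has risk greater than $\alpha$.

**Remark 10.** For $k=1$, any monotone loss of the margin has pseudo-dimension at most $V$. If the loss takes values in $[0,B]$, chaining bounds the Rademacher term of Zou and Liu (2023) by $O(B\sqrt{V/M})$, whatever the norms of the weights.

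### 5.2 Two-layer Networks

Part 3 of Theorem 9 concerns the worst minimizer, so one could hope that regularization avoids the factor $m$. We rule this out for
$$\mathcal T_h=\Big\{x\mapsto\sum_{a=1}^hc_a\,\sigma(w_a^Tx)\ :\ c_a\in\mathbb R,\ w_a\in\mathbb R^m\Big\}.$$

**Theorem 11 (proved in Appendix A.4).** There is an absolute constant $c>0$ with the following property. Let $m\le h\le2^{cm}$ with $h$ divisible by 6, let $p\in[1,\infty]$, and let $0<\alpha\le1/(20hm)$. Consider any randomized learner that outputs a member of $\mathcal T_h$ from
$$M\le c\,\frac{hm^2\log(2h/m)}{\alpha}$$
examples. Then there is a distribution with $\min_{f\in\mathcal T_h}\widetilde L(f)=0$ on which the output has adversarial risk greater than $\alpha$ with probability at least $1/3$.

The same holds for contrastive examples and bias-free two-layer encoders of width $h$, with any output dimension.

**Remark 12.** For $p$ rational or infinite, Theorem 4 and the realizable VC bound show that AERM matches this up to a factor $\log(1/\alpha)$. In contrast, the bagging learner of Hanneke and Shaeiri (2026) needs only $O(\operatorname{VC}(\mathcal T_h)/\alpha)=O(hm\log h/\alpha)$ labeled examples at constant confidence. Proper and improper robust learning are thus separated by a factor $\Omega(m/\log m)$ for an ordinary architecture and an ordinary attack.

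## 6. Conclusion

Without norm constraints, an $\ell_p$ adversary multiplies the capacity of a ReLU network by the input dimension, up to logarithms. This determines the uniform generalization rate of adversarial training and of ACL. It also determines, up to a logarithm, the proper sample complexity of two-layer networks at small error. Our upper bound does not cover irrational $p$. We also leave open whether Theorem 11 extends to constant error, to deeper networks, or to learners that may use extra neurons.

## Appendix A. Proofs

### A.1 Proof of Theorem 4

We use three classical facts.

- **(F1)** (Warren, 1968). If $s\ge\nu$, removing from $\mathbb R^\nu$ the zero sets of $s$ polynomials of degree at most $D$ leaves at most $2(4eDs/\nu)^\nu$ connected components.
- **(F2)** (Milnor, 1964). The common zero set in $\mathbb R^N$ of polynomials of degree at most $D$ has at most $(2D)^N$ connected components. Being semialgebraic, these are path connected.
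- **(F3)** (Heintz, 1983). Define the degree of a complex affine variety as the sum of the degrees of its irreducible components. The common zero set of $t$ polynomials of degree at most $D$ has degree at most $D^t$. Taking the Zariski closure of a linear image does not increase the degree. A proper subvariety of degree $\Delta$ lies in the zero set of a nonzero polynomial of degree at most $\Delta$.

We first prove two lemmas. For related bounds, see Basu et al. (2006) and Basu and Rizzie (2018).

**Lemma 13.** Let $E\subseteq\mathbb R^N$ be the projection of a subset of $\mathbb R^N\times\mathbb R^r$ defined by a conjunction of $s$ strict or weak polynomial inequalities of degree at most $D\ge2$. Then some nonzero real polynomial of degree at most
$$\Delta=2D^{2r+2}\sum_{j\le r+1}\binom{s+1}{j}$$
vanishes on the boundary $\partial E$.

**Proof.** Call a set *tame* if it has this property. We first show that a pointwise limit $E$ of tame sets $E_l$ is tame. Normalize their polynomials to have unit coefficient norm, and let $\Psi\neq0$ be a subsequential limit. Any closed ball around $\theta\in\partial E$ contains a point of $E$ and a point outside $E$. It therefore meets $\partial E_l$ for all large $l$, and so contains a zero of $\Psi$. Hence $\Psi(\theta)=0$.

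Write the variables as $(\theta,u)$. Replace each $g>0$ by $g\ge1/l$, add $\|u\|_2^2\le l$, and let $l\to\infty$. By the previous paragraph, it suffices to treat $s+1$ weak inequalities $g_j\ge0$, one of which bounds $u$.

For $c\in(0,1)^{s+1}$, let $E_c$ be the projection of $\{g_j\ge-c_j\ \forall j\}$. By compactness, $E_c$ is closed and $E_c\to E$ pointwise as $c\to0$. So it suffices to show that $E_c$ is tame for almost every $c$.

Let $\theta\in\partial E_c$ and choose a feasible $u$. Some constraint is tight, and no direction in $u$ has positive derivative for all tight constraints, since otherwise $\theta$ would be interior. By Gordan's and Carathéodory's theorems, there are a set $J$ with $1\le|J|\le r+1$ and multipliers $\lambda_j$ such that
$$g_j(\theta,u)+c_j=0\ \ (j\in J),\qquad\sum_{j\in J}\lambda_j\nabla_ug_j(\theta,u)=0,\qquad\sum_{j\in J}\lambda_j=1.$$

These are at most $2r+2$ equations of degree at most $D$. They define a complex variety in the variables $(\theta,c_J,u,\lambda)$, on which $-c_J$ is a critical value of $u\mapsto g_J(\theta,u)$. By Sard's and Fubini's theorems, its projection to $(\theta,c_J)$ has measure zero. The projection is constructible, so it is not Zariski dense. By (F3), a nonzero polynomial $R_J(\theta,c_J)$ of degree at most $D^{2r+2}$ vanishes on it.

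For almost every real $c$, the product $\prod_J|R_J(\theta,c_J)|^2$ is a nonzero real polynomial in $\theta$. It has degree at most $\Delta$ and vanishes on $\partial E_c$. ∎

**Lemma 14.** Let $P_1,\dots,P_s$, with $s\ge N$, be polynomials in $(\theta,\xi)\in\mathbb R^N\times\mathbb R^\nu$ that have degree at most $D$ in $\theta$ and are affine in $\xi$. Then $(\mathbf 1[P_j>0])_{j\le s}$ takes at most
$$2D^N\Big(\frac{8e(s+\nu)}{N+\nu}\Big)^{N+\nu}$$
values.

**Proof.** Choose one witness point for each value. Subtract a small positive constant from each $P_j$, so that the values are unchanged and no $P_j$ vanishes at a witness. Rescale $\xi$ so that all witnesses have $\xi\in(-1,1)^\nu$.

Substitute $\xi_l=T_D(\zeta_l)$, where $T_D$ is the Chebyshev polynomial, and add the $\nu$ polynomials $1-T_D(\zeta_l)^2$. We obtain $s+\nu$ polynomials of degree at most $2D$. Each witness has $D^\nu$ preimages, and the zeros of the added polynomials separate them. Preimages of different witnesses have different signs. Apply (F1) and divide by $D^\nu$. ∎

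**Proof of Theorem 4.** First let $k=1$. Fix examples $z_i$ with anchors $x_i$ and thresholds $t_i$, for $i\le M$. Let $\Pi$ be the number of *loss patterns* $(\mathbf 1[\operatorname{mar}_{f_\theta}(z_i)\le t_i])_i$ over $\theta\in\mathbb R^N$, and choose one witness $\theta$ for each. Raise the thresholds slightly, so that no pattern changes and no witness attains equality. Margins are continuous in $\theta$, so the loss pattern is now constant near each witness.

*Step 1: runs.* The *run* of $(\theta,i,x')$ is a bit string. It records, layer by layer, which hidden pre-activations are positive on $x'$, $x_i^+$ and $x_i^-$. Its last bit records whether $f_\theta(x')^T(f_\theta(x_i^+)-f_\theta(x_i^-))>t_i$. For labeled examples we use only $x'$ and the test $y_if_\theta(x')>t_i$.

A run has length at most $3dh$. Given the bits of the earlier layers, each tested quantity is a polynomial of degree at most $2d$ in $\theta$ that is affine in $x'$.

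For a string $\pi$ no longer than a run, let
$$E_{i,\pi}=\{\theta:\ \text{for some }x'\in\mathcal U(x_i),\text{ the run of }(\theta,i,x')\text{ begins with }\pi\}.$$
Membership in these sets determines the loss pattern.

If $p=p_1/p_2$, then $x'\in\mathcal U(x)$ exactly when there are $a_l\ge0$ with $a_l^{p_2}\ge\pm(x'_l-x_l)$ and $\sum_la_l^{p_1}\le\epsilon^p$. If $p=\infty$, then $2m$ linear inequalities suffice. Thus Lemma 13 applies with $r=2m$, $s+1\le6dh$ and $D=O_p(d)$. It gives nonzero polynomials $\Psi_{i,\pi}$ that vanish on $\partial E_{i,\pi}$ and have degree at most $\Delta$, where
$$\log\Delta=O_p\big(m\log(dh/m)\big)=O_p\big(dm\log(2h/m)\big).\tag{A.1}$$
Move the witnesses slightly so that none of these polynomials vanishes at any of them.

*Step 2: active pairs.* Call $(i,\pi)$ *active at $\theta$* if $\pi$ is nonempty and $\theta\in E_{i,\pi^-}$, where $\pi^-$ is $\pi$ without its last bit.

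Suppose that $\theta$ and $\theta'$ agree on membership in $E_{i,\pi}$ for every pair active at $\theta$. Then they agree for every pair. Indeed, suppose that a nonempty $\pi$ is inactive, and take its shortest prefix $\pi_0$ with $\theta\notin E_{i,\pi_0}$. This prefix is active, so neither point lies in $E_{i,\pi_0}\supseteq E_{i,\pi}$.

*Step 3: localization.* We adapt a sampling argument from real algebraic geometry (Basu et al., 2006, Chapter 13), using only active pairs. For each pair $j=(i,\pi)$, choose $c_j>0$ smaller than $\Psi_j^2$ at every witness. A polynomial map $\mathbb R^N\to\mathbb R^{N+1}$ has an image of measure zero. So we may choose the $c_j$ such that no $N+1$ of the equations $\Psi_j^2=c_j$ have a common solution.

For a witness $\theta$, let $Z_\theta$ be the connected component of $\theta$ in
$$\{\theta':\Psi_j(\theta')^2\ge c_j\ \text{for all }j\text{ active at }\theta\}.$$
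It avoids $\partial E_j$ for each active $j$, so by Step 2 the loss pattern is constant on it. The sets $Z_\theta$ are therefore disjoint.

Choose a point of $Z_\theta$ at which the set $J$ of tight defining inequalities is largest. Then $|J|\le N$. The component of this point in $\{\Psi_j^2=c_j\ \forall j\in J\}$ lies inside $Z_\theta$. Otherwise, a path in that component would make one more inequality tight before leaving $Z_\theta$, contradicting the choice of $J$.

Different witnesses thus give different components. By (F2),
$$\Pi\le K(4\Delta)^N,\tag{A.2}$$
where $K$ counts the sets of at most $N$ pairs that are all active at one $\theta$.

*Step 4: counting.* List such a set as $(i_1,\pi_1),(i_2,\pi_2),\dots$ with $i_1\le i_2\le\cdots$. There are at most $\binom{M+N}{N}$ choices of indices. For each $l$, choose $x'_l$ whose run at the common $\theta$ begins with $\pi_l^-$. Then $\pi_l$ is determined by that run, its own length and its own last bit. The last two have at most $6dh$ possibilities together.

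It remains to count the tuples of runs as $(\theta,x'_1,x'_2,\dots)$ ranges over $\mathbb R^N\times\mathbb R^{Nm}$. Reveal them in $d$ stages, one for each hidden layer and one for the last bit. Given the earlier stages, each stage tests at most $3hN$ fixed polynomials. By Lemma 14, it has at most $2(2d)^N(90h/m)^{2Nm}$ outcomes. Hence
$$K\le\binom{M+N}{N}(6dh)^N\Big[2(2d)^N(90h/m)^{2Nm}\Big]^d.$$
Together with (A.1) and (A.2), this gives
$$\Pi\le\binom{M+N}{N}2^{NB},\qquad B=O_p\big(dm\log(2h/m)+d\log d\big).$$

For general $k$, the loss pattern on $M$ examples is determined by that on the $Mk$ examples with one negative each. If $M\ge N$ examples are shattered, then $2^M\le(2eMk/N)^N2^{NB}$. This forces $M=O(N(B+\log k))$. ∎

### A.2 Proof of Theorem 6

By rescaling the input, we may assume $\epsilon<1/2$. Assume also $hd\le2^{m/1000}$, which forces $m>10^4$. Put
$$H=d-1,\qquad r=\lfloor m/100\rfloor,\qquad g=\lfloor h/100\rfloor.$$
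Let $q\ge2$ be the largest power of two not exceeding $2h/m$. Set $Q=q^H$ and $\gamma=Q^{-r}$.

*Guesses.* Let $T(t)=\operatorname{dist}(qt,2\mathbb Z)$ on $[0,1]$, and $T=0$ elsewhere. It maps each interval $I_\nu=(\nu/q,(\nu+1)/q)$, $0\le\nu<q$, bijectively onto $(0,1)$.

The equation $T^H(t)=1/2$ has the $Q$ solutions $(j+\frac12)/Q$, $0\le j<Q$. Define the $l$-th *digit* of a solution to be the $\nu$ with $T^{l-1}(t)\in I_\nu$. Each string of $H$ digits occurs exactly once.

Call $u\in\mathbb R^r$ *legal* if every $u_i$ is a solution. Let $\operatorname{bit}_{i,l,a}(u)$ be bit $a$ of the $l$-th digit of $u_i$, for $0\le a<\log q$. Legal vectors correspond bijectively to arrays of $rH\log q$ bits. The affine function
$$w(u)=\frac\gamma2+\sum_{i=1}^rQ^{1-i}\Big(u_i-\frac1{2Q}\Big)$$
maps them bijectively onto the grid $\{(j+\frac12)\gamma:0\le j<1/\gamma\}$.

*Tables.* A *table* $A$ has entries $A_{ljb}\in[0,1]$, with $1\le l\le H$ and $1\le j\le g$. The index $b$ runs from $1$ to $r$ if $l=1$, and from $1$ to $g$ otherwise.

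Let $\mathcal J$ be the set of tuples $t=(l,j,b;\,i,l',a)$ made of an entry position and a bit position. Then
$$|\mathcal J|=\big(gr+(d-2)g^2\big)\,rH\log q=\Omega\big(Ndm\log(2h/m)\big).$$

*Inputs.* For $t\in\mathcal J$ and $\beta\in\{0,1\}$, define $x_{t,\beta}\in\{0,1\}^m$ as follows.

- Six fields of $\lceil\log(hd)\rceil$ coordinates spell $t$ in binary, and one coordinate holds $\beta$. This takes at most $r$ coordinates.
- A block $o\in\{0,1\}^r$ is the $b$-th unit vector if $l=1$, and is zero otherwise.
- All other coordinates are zero.

The first two groups form the *address*. We name one of the other coordinates $x_0$. Another $r+1$ of them, multiplied by $m/\epsilon$, are called $u_1,\dots,u_r,v$. For every $p$, the adversary can reach any $(u,v)\in[0,1]^{r+1}$ without changing anything else.

*The network.* Let $G_{lj}$ be the affine function that, on Boolean inputs, equals the Hamming distance between the first two fields and the binary form of $(l,j)$. Define $G'_b$ and $G''_{il'}$ in the same way for their fields. Put $o^{(1)}=o$, and $o^{(l)}=(\sigma(1-G'_b))_{b\le g}$ for $l\ge2$.

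Let $\hat a$ and $\hat\beta$ be the numbers spelled by the corresponding fields. They are linear in the input. Let $K_{a\beta}$ be the closure of the union of those $I_\nu$ for which bit $a$ of $\nu$ equals $\beta$. Define $P_A=P_1+\dots+P_5\ge0$ by
$$\begin{aligned}
P_1&=\sigma(x_0)+\sum_{s\in\text{address}}\operatorname{dist}(x_s,\{0,1\}),\\
P_2&=\sum_i\big|T^H(u_i)-\tfrac12\big|,\\
P_3&=\sum_{l,j}\sum_\pm\sigma\Big(\pm\big(w(u)-\langle A_{lj},o^{(l)}\rangle\big)-\tfrac\gamma2-G_{lj}\Big),\\
P_4&=\sum_{i,l'}\sum_\pm\sigma\Big(\pm\big(v-T^{l'-1}(u_i)\big)-G''_{il'}\Big),\\
P_5&=\operatorname{dist}\Big(v+4\hat a+2\hat\beta,\ \bigcup_{a,\beta}(K_{a\beta}+4a+2\beta)\Big).
\end{aligned}$$

**Lemma 15.** On inputs whose coordinates are at least $-1$, the function $P_A$ is computed by a network of depth $d$ and width at most $h/4$. Moreover:

(a) For every $A$ and $t$, $P_A$ has a zero in $\mathcal U(x_{t,0})\cup\mathcal U(x_{t,1})$.

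(b) For every $\mathbf s\in\{0,1\}^{\mathcal J}$ there is a table $A(\mathbf s)$ such that $P_{A(\mathbf s)}$ has a zero in $\mathcal U(x_{t,\beta})$ if and only if $\beta=\mathbf s_t$.

**Proof.** A continuous piecewise linear function of one variable with $\nu$ breakpoints is an affine function of $\nu+1$ ReLUs. So $P_1$ and $P_5$ need at most $8r+1$ and $6q$ neurons of the first layer. In addition, hidden layer $l$ contains:

- at most $3r+2$ neurons $\sigma(x_s+1)$ that carry the used inputs;
- one neuron that carries the sum of the earlier nonnegative terms;
- the $r(2q+1)$ neurons $\sigma(T^{l-1}(u_i)-\nu/(2q))$, $0\le\nu\le2q$, of which $T^l(u_i)$ and $|T^l(u_i)-\frac12|$ are affine functions;
- the $2g+2r$ terms of $P_3$ and $P_4$ with layer index $l$;
- $g$ neurons for $o^{(l+1)}$.

The total is at most $14r+3g+2rq+6q+4\le0.22h$.

Now consider a point of $\mathcal U(x_{t,\beta})$, where $t=(l,j,b;i,l',a)$. Since $\epsilon<1/2$, $P_1=0$ means that the address is unchanged and $x_0\le0$. Next, $P_2=0$ means that $u$ is legal. Assume both.

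The selected $G_{lj}$ and $G''_{il'}$ are then zero, and all others are at least one. All compared quantities lie in $[0,1]$, including $v$ once the selected term of $P_4$ vanishes. Hence $P_3=P_4=0$ holds exactly when
$$|w(u)-A_{ljb}|\le\gamma/2\quad\text{and}\quad v=T^{l'-1}(u_i).$$
This $v$ lies in one of the open intervals $I_\nu$, so $P_5=0$ holds exactly when $\operatorname{bit}_{i,l',a}(u)=\beta$.

Thus a zero exists if and only if some legal $u$ has $|w(u)-A_{ljb}|\le\gamma/2$ and $\operatorname{bit}_{i,l',a}(u)=\beta$. Every number in $[0,1]$ is within $\gamma/2$ of the grid, which proves (a).

For (b), set $A_{ljb}=w(u^*)$, where $u^*$ is the legal vector whose bits are those that $\mathbf s$ prescribes for this entry. No other legal vector comes within $\gamma/2$. ∎

**Proof of Theorem 6.** By Lemma 15(b) and compactness of the balls, the labeled examples $(x_{t,1},+1)$ are shattered.

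For contrastive examples, use the encoder $(P_A,0,\dots,0)$ and the anchors $x_{t,1}$. Let $x^+$ be the unit vector of the coordinate $x_0$, and let every negative be $0$. Since $P_A(x^+)-P_A(0)=1$, the margins are the same as before.

To remove biases, take an unused coordinate $\lambda$ and set it to $1$ in all these points. Carry it through the layers, and replace each bias $b$ by $b\lambda$. On the balls, the new network computes $\lambda P_A(x/\lambda)$ with $\lambda>1/2$. An address bit $0$ gives $|x_s/\lambda|<1$, and an address bit $1$ gives $x_s/\lambda>0$. So $P_1=0$ still forces the original address, and Lemma 15 remains valid. ∎

### A.3 Proof of Theorem 9

Part 1 is the standard uniform convergence bound for a class of sets with VC dimension at most $V$.

For Part 2, fix $f$. Given $c^+=c^-$, the points $x^+$ and $x^-$ are exchangeable, so the margin is nonpositive with probability at least $1/2$.

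Given an unordered pair of distinct classes $\{c,c'\}$, the two orders are equally likely. The conditional contrastive risk is therefore the expectation, over $a\sim\mathcal D_c$ and $a'\sim\mathcal D_{c'}$, of the adversarial risk of the head $w=f(a)-f(a')$ on that task. This is at least the risk of the best head. Hence
$$\widetilde L(f)\ge\tau/2+(1-\tau)\widetilde L_{sup}(f).$$
Apply this to $\widehat f$, and use $\widetilde L(\widehat f)\le\widetilde L(f)+2AG_M$.

For Part 3, take a largest shattered set. Put mass $1-4\alpha$ on one example and spread the rest uniformly over the others. By Markov's inequality, with probability at least $1/2$ the sample misses at least half of the light examples. Some network errs on exactly the unseen examples. It has zero empirical risk and true risk at least $2\alpha$. ∎

### A.4 Proof of Theorem 11

We use the bias-free construction of Appendix A.2 with $d=2$. Tables are now matrices $A\in[0,1]^{g\times r}$, and $|\mathcal J|=\Omega(hm^2\log(2h/m))$. The following lemma forces the learner to use a network of this kind.

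**Lemma 16.** There are networks $f_{\mathbf s}\in\mathcal T_h$, for $\mathbf s\in\{0,1\}^{\mathcal J}$, and a set $\mathcal P$ of at most $5hm$ labeled examples such that:

(a) $f_{\mathbf s}$ is robustly correct on $\mathcal P$ and on every $(x_{t,1-\mathbf s_t},+1)$.

(b) If $F\in\mathcal T_h$ is robustly correct on $\mathcal P$, then for every $t$ it fails on at least one of $(x_{t,0},+1)$ and $(x_{t,1},+1)$.

**Proof.** *Step 1: the target networks.* Subtract $\sigma(\eta_0\lambda)+\sigma(-x_0-\lambda)$ from the bias-free network for $P_A$. The second term vanishes on all the balls $\mathcal U(x_{t,\beta})$. Choose $\eta_0>0$ so small that the result with table $A(\mathbf s)$ remains positive on $\mathcal U(x_{t,1-\mathbf s_t})$, for all $\mathbf s$ and $t$.

Row $A_j$ enters only through two neurons with positive output weight, which contain $-\langle A_j,o\rangle$ and $+\langle A_j,o\rangle$ respectively. Write the network as $\sum_{a=1}^h(-1)^a\sigma(\ell_a^A)$ with linear forms $\ell_a^A$, arranged as follows.

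- The two neurons of row $j$ get the indices $4j-2$ and $4j$.
- The other neurons get indices above $4g$, of the parity that matches their sign.
- Every remaining index holds a *filler* $\ell_a^A=-3\lambda$.

The form $\Lambda^*=\frac12\sum_a(-1)^a\ell_a^A$ does not depend on $A$. By changing one filler to $-4\lambda$ if necessary, we make its coefficient of $\lambda$ nonzero.

Take two unused coordinates $\xi\in\mathbb R^2\cong\mathbb C$. Let $n_a=\exp(\mathrm i\pi a/h)$, with the sign reversed for $h/3<a\le2h/3$. Since $6\mid h$, the terms of $\sum_a(-1)^an_a$ cancel in triples. Define
$$f_A=\sum_{a=1}^h(-1)^a\sigma\big(\ell_a^A+\mu\langle n_a,\xi\rangle\big),\qquad f_{\mathbf s}=f_{A(\mathbf s)}.$$
Fix $\mu>0$ so small that each $f_{\mathbf s}$ is still positive on all $\mathcal U(x_{t,1-\mathbf s_t})$. The odd part of $f_A$ is $\Lambda^*$.

On the $\xi$-plane, every $f_A$ equals $\frac\mu2\sum_a(-1)^a|\langle n_a,\xi\rangle|$. This function has $2h$ equally spaced kink rays, with unit vectors $\omega_i$ listed counterclockwise and indexed modulo $2h$. It is linear between them, is not identically zero, and changes sign under rotation by $\pi/h$. Its signs $y_i$ at the $\omega_i$ are therefore nonzero and alternate.

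Suppose that all $f_A$ have the same nonzero sign $y$ at a point $x$. By homogeneity and compactness of the set of tables, they are all robustly correct on $(Rx,y)$ for large $R$. Adding this example to $\mathcal P$ is called *imposing* the sign $y$ at $x$. We build $\mathcal P$ only in this way, so (a) holds. First we impose $y_i$ at each $\omega_i$.

*Step 2: oscillation uses up every neuron.* Let $F\in\mathcal T_h$ be robustly correct on these $2h$ examples. By homogeneity, it has sign $y_i$ on a fixed neighborhood of $\omega_i$. Consider a tilted plane $\{\xi+\Gamma\xi\}$, where $\Gamma$ is a sufficiently small linear map into the other coordinates.

On this plane, $F$ has a zero ray between $\omega_i$ and $\omega_{i+1}$ for each $i$. Choose one such ray for each $i$. Between two consecutive chosen rays, $F$ has a kink, since otherwise it would vanish on that whole sector, including at $\omega_i$.

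However, $h$ neurons give at most $2h$ kink rays. So their hyperplanes meet the plane in $h$ distinct lines, and exactly one kink ray lies strictly between consecutive zero rays. It follows that $F$ has no other zero rays, and that no zero ray lies on a neuron's hyperplane.

Let $L_i$ be the linear form on $\mathbb R^m$ that agrees with $F$ near the $i$-th zero ray. This ray depends continuously on $\Gamma$ and never meets a hyperplane, so $L_i$ does not depend on $\Gamma$. Thus
$$\operatorname{sign}F=\operatorname{sign}L_i\ \text{ on a neighborhood of the open sector between }\omega_i\text{ and }\omega_{i+1},\tag{A.3}$$
and this neighborhood does not depend on $F$.

Write $F=\Lambda+\frac12\sum_ac_a|w_a^Tx|$ with $\Lambda$ linear. The cells of $L_i$ and $L_{i+h}$ are antipodal. Passing from $L_{i-1}$ to $L_i$ crosses one hyperplane, and that kink is concave if $y_i=1$ and convex if $y_i=-1$. Therefore
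$$L_i+L_{i+h}=2\Lambda,\qquad F=\Lambda-\frac12\sum_{i=1}^hy_i\,|L_i-L_{i-1}|.\tag{A.4}$$

*Step 3: the remaining examples.* Let $L_i^A$ be the forms belonging to $f_A$. Their restrictions to $\{o=0\}$ do not depend on $A$. In the $\xi$-plane, choose $\zeta_i$ in the $i$-th open sector with $L_i^A(\zeta_i)=0$, and choose $\nu_i$ with $L_i^A(\nu_i)=1$.

For each standard basis vector $e$ of $\mathbb R^m$, let $[\alpha^-_{ie},\alpha^+_{ie}]$ be the range of $L_i^A(e)$ over all tables. For a small fixed $\delta_0>0$ and a smaller parameter $\eta>0$, impose
$$\begin{aligned}
&\text{the sign }+\text{ at }\ \zeta_i+\eta\nu_i\ \text{ and at }\ \zeta_i+\delta_0\big(e-(\alpha^-_{ie}-\eta)\nu_i\big),\\
&\text{the sign }-\text{ at }\ \zeta_i-\eta\nu_i\ \text{ and at }\ \zeta_i+\delta_0\big(e-(\alpha^+_{ie}+\eta)\nu_i\big).
\end{aligned}\tag{A.5}$$
We take $\delta_0$ small enough that (A.3) applies at these points and that $f_A=L_i^A$ there for all $A$.

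For tables $B,B'$, define $f_{B,B'}$ by using $B_j$ in neuron $4j-2$, using $B'_j$ in neuron $4j$, and adding $\langle B'_j-B_j,o\rangle$ to the filler $4j-1$. Then $f_{A,A}=f_A$, and the odd part of $f_{B,B'}$ is still $\Lambda^*$.

For each entry $(j,b)$, consider a line on which $x_0$ varies and the other coordinates are fixed as follows.

- Set $\lambda=1$ and $\xi=0$, and choose $u$ with $w(u)=0$.
- Let $o$ be one quarter of the $b$-th unit vector.
- Let the address spell row $j$, except that the leading bit of the row field is $-1/2$. That bit is $0$ in the binary form of every row.

The gate $G_{1j}$ then equals $-1/2$, and the gates of all other rows are at least $1/2$. Both neurons of row $j$ are active, while the other table neurons and all fillers are inactive. So on this line
$$f_{B,B'}=\varphi(x_0)+\tfrac14(B'_{jb}-B_{jb}).\tag{A.6}$$
Here $\varphi$ is continuous, does not depend on the tables, and tends to $\pm\infty$ as $x_0\to\pm\infty$. Impose the signs $\pm$ at two points where $\varphi=\pm\eta$.

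The resulting set $\mathcal P_\eta$ has at most $2h+2h(2m+2)+2gr\le5hm$ examples.

*Step 4: passing to the limit.* Suppose that (b) fails for a sequence $\eta\to0$. Along a subsequence, there are one index $t$ and networks $F^\eta$ that are robustly correct on $\mathcal P_\eta$ and on both examples $(x_{t,\beta},+1)$.

Scale $F^\eta$ so that $\sum_i\|L_i^\eta\|=1$, and pass to a subsequence with $L_i^\eta\to L_i$. By (A.4), $F^\eta$ converges locally uniformly to the function $F$ that (A.4) defines from the $L_i$. By (A.3) and (A.5),
$$L_i(\zeta_i)=0,\qquad\kappa_i:=L_i(\nu_i)\ge0,\qquad L_i(e)\in\kappa_i\,[\alpha^-_{ie},\alpha^+_{ie}].\tag{A.7}$$
In particular, $L_i=\kappa_iL_i^0$ on $\{o=0\}$, where $L_i^0$ belongs to the zero table.

We next show that the $\kappa_i$ are equal. On the $\xi$-plane we have $\Lambda^*=0$, so $2\Lambda=(\kappa_i-\kappa_{i+h})L_i^0$ there for every $i$. The forms $L_1^0$ and $L_2^0$ are independent on that plane. Hence $\Lambda$ vanishes on it, and $\kappa_i=\kappa_{i+h}$ for all $i$.

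It follows that $\Lambda=\kappa_i\Lambda^*$ on $\{o=0\}$, where $\Lambda^*$ is nonzero. So all $\kappa_i$ are equal. They are positive by the normalization and (A.7), and we rescale them to $1$.

The form $L_i^A$ depends on $A$ only when exactly one of the two neurons of some row is active. For row $j$, this happens in the two sectors between the rays where neurons $4j-2$ and $4j$ switch on, and in their antipodes. In those two sectors, $L_i^A=L_i^0-\langle A_j,o\rangle$.

By (A.7), the limit forms in these two sectors are $L_i^0-\langle B_j,o\rangle$ and $L_{i+1}^0-\langle B'_j,o\rangle$, for some tables $B,B'$. In every sector that does not depend on $A$, we have $L_i=L_i^0$. Hence $\Lambda=\Lambda^*$, and (A.4) determines the antipodal forms.

These are exactly the forms of $f_{B,B'}$. That network has the signs $y_i$ at the $\omega_i$, so it also satisfies (A.4). Thus $F=f_{B,B'}$.

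Passing to the limit in the signs imposed on the lines (A.6) gives $B=B'$, so $F=f_B$. By Lemma 15(a) and its proof, $F$ takes the value $-\eta_0$ at a point of $\mathcal U(x_{t,0})\cup\mathcal U(x_{t,1})$ with $\lambda=1$ and $\xi=0$. But every $F^\eta$ is positive at that point, a contradiction. Hence (b) holds for $\mathcal P=\mathcal P_\eta$ when $\eta$ is small enough. ∎

**Proof of Theorem 11.** We finish with a random-support argument, as in Montasser et al. (2019). Draw $\mathbf s$ uniformly. Spread mass $1-8\alpha$ uniformly over $\mathcal P$, and spread mass $8\alpha$ uniformly over the examples $(x_{t,1-\mathbf s_t},+1)$. The network $f_{\mathbf s}$ has zero risk. Each example of $\mathcal P$ has mass greater than $\alpha$.

Let $M\le|\mathcal J|/(64\alpha)$. By Markov's inequality, with probability at least $3/4$ the sample misses at least half of the indices $t$. Condition on such a sample and on the learner's output $F$. The unseen bits of $\mathbf s$ are still independent and uniform.

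If $F$ fails on an example of $\mathcal P$, its risk exceeds $\alpha$. Otherwise, Lemma 16(b) gives a failed example in each pair. For each unseen $t$, that example is in the support independently with probability $1/2$. So with conditional probability at least $1/2$, $F$ fails on at least $|\mathcal J|/4$ support points and has risk at least $2\alpha$. The overall failure probability is at least $3/8$, and hence it is at least $3/8$ for some fixed $\mathbf s$.

For the contrastive statement, take points $a,a'$ among the $\omega_i$ at which the targets are positive and negative respectively. Replace $(x,+1)$ by $(x,a,a',\dots,a')$ and $(x,-1)$ by $(x,a',a,\dots,a)$. The encoder $(f_{\mathbf s},0,\dots,0)$ has zero risk. Any bias-free two-layer encoder $f$ of width $h$ induces the classifier $x\mapsto f(x)^T(f(a)-f(a'))$. This classifier lies in $\mathcal T_h$ and has the same margins, so the lower bound carries over. ∎
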